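# A SHORT PROOF OF THE LIMIT THEOREM FOR THE HEAVILY WEIGHTED MULTIVARIATE EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* Dyadic covering; Lévy's inequality; multivariate minimum; standardized empirical process.

## ABSTRACT

We give an elementary proof of the limit theorem of Einmahl (1996) for the supremum of the empirical process divided by $(F(1-F))^\nu$, where $\frac12\le\nu\le1$ and the dimension is at least two. The proof covers every density on the unit cube that is bounded away from zero and infinity and continuous at the origin, in particular the uniform one. It rests on a sixth moment bound and a dyadic covering. No exponential inequality, functional central limit theorem or one-dimensional limit theorem is needed.

## 1. INTRODUCTION AND MAIN RESULTS

Consider a sample $X_1,\dots,X_n$ from a distribution $\mu$ on $[0,1]^d$, with distribution function $F$ and empirical distribution function $F_n$. For $\nu\in[\frac12,1]$ put

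$$\alpha_{n,\nu}(t)=\frac{n^{1/2}(F_n(t)-F(t))}{(F(t)(1-F(t)))^{\nu}},\qquad t\in[0,1]^d, \tag{1.1}$$

with the value $0$ where $F(t)\in\{0,1\}$. The choice $\nu=\frac12$ gives the standardized empirical process.

For $d=1$ and continuous $F$, the supremum of $|\alpha_{n,1/2}|$ has a Gumbel limit after an affine normalization; see Jaeschke (1979) and, for the studentized process, Eicker (1979). For $\nu>\frac12$, Mason (1983) obtained a limit expressed through Poisson processes. Einmahl (1996) discovered that for $d\ge2$ these two regimes merge, and that a single observation determines the limit. To state his theorems, write

$$T_n=\frac{\sup_{t\in[0,1]^d}|\alpha_{n,\nu}(t)|}{n^{\nu-1/2}(\log n)^{\nu(d-1)}},$$

and let $Y$ be a standard exponential random variable.

**THEOREM 1.** *If $d\ge2$, $\nu\in[\frac12,1]$ and $\mu$ is uniform on $[0,1]^d$, then*

$$T_n\to_d\big((d-1)!\,Y\big)^{-\nu}\qquad(n\to\infty). \tag{1.2}$$

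**THEOREM 2.** *Let $d\ge2$ and $\nu\in[\frac12,1]$. Then (1.2) holds whenever $\mu$ has a Lebesgue density $f$ that is continuous at the origin and satisfies*

$$0<m\le f(t)\le M<\infty,\qquad t\in[0,1]^d. \tag{1.3}$$

Einmahl assumes that $f$ is continuous on the whole cube, but only continuity at the origin is needed. Our aim is a short, self-contained proof of both theorems.

**Remark 1.** The original proof, the only one known to us, draws on three results of Einmahl (1987) for the region where $F$ is small, among them a weighted exponential inequality. It uses weak convergence of the empirical process for the central region. Where $F$ is close to 1, it adapts a further theorem of that monograph and then applies the theorems of Jaeschke and Mason. For Theorem 2 the three results must be modified.

None of these results is used here. One moment bound, valid for every distribution, handles everything except the extreme tails, and a union bound handles those. All values of $\nu$ and all densities satisfying (1.3) are treated together.

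**Remark 2.** From Einmahl (1996) we keep the idea of isolating a tail region in which $nF_n\le1$, so that $\min_iF(X_i)$ takes over. Proposition 1 below is also his, and our proof completes the localization argument that he sketches.

The remaining ingredients are classical. Slicing by the size of $F$ and covering by boxes are standard for weighted empirical processes; see Einmahl (1987) and, for general classes of sets, Alexander (1987). Giné and Koltchinskii (2006) combine slicing, and subdivision of the slices, with Talagrand's inequality. Their Example 2.7 estimates a one-dimensional slice by symmetrization and Lévy's inequality. For maximal inequalities with several parameters, such as the one within Lemma 1, see Wichura (1969) and Paranjape and Park (1973). Our contribution is the observation that these tools, with a sixth moment, suffice for the exact limit law.

## 2. PROOFS

Write $Q_t=\prod_{j=1}^d[0,t_j]$ and $\pi(t)=t_1\cdots t_d$. Complements are taken in $[0,1]^d$. For a Borel set $A$ define

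$$N(A)=\#\{i\le n:X_i\in A\},\qquad Z(A)=N(A)-n\mu(A),\qquad D(A)=\sup_{u\in[0,1]^d}|Z(A\cap Q_u)|.$$

By right continuity the supremum may be restricted to rational $u$. The letter $C$ denotes finite constants depending only on $d$, $m$ and $M$. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent symmetric signs, independent of the sample.

We use two textbook facts, symmetrization and Lévy's inequality (see Ledoux and Talagrand (1991)), and recall their proofs.

**FACT 1.** *For a countable class $\mathcal B$ of Borel sets,*

$$E\sup_{B\in\mathcal B}|Z(B)|^6\le2^6\,E\sup_{B\in\mathcal B}\Big|\sum_{i=1}^n\varepsilon_i1_B(X_i)\Big|^6 .$$

Indeed, let $(X_i')$ be an independent copy of the sample. By Jensen's inequality the left side does not decrease when $Z(B)$ is replaced by $\sum_i(1_B(X_i)-1_B(X_i'))$. Multiplying the summands by the $\varepsilon_i$ preserves the law of this process, and Minkowski's inequality gives the bound.

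**FACT 2.** *If $v_1,\dots,v_r$ lie in a normed space and $S_k=\sum_{i\le k}\varepsilon_iv_i$, then $E\max_{k\le r}\|S_k\|^6\le2E\|S_r\|^6$.*

Indeed, reverse all signs after the first $k$ with $\|S_k\|>x$. This preserves their law and turns $S_r$ into $2S_k-S_r$. One of these two vectors has norm exceeding $x$, so $P(\max_k\|S_k\|>x)\le2P(\|S_r\|>x)$. Now integrate against $6x^5\,dx$.

**LEMMA 1.** *For any $\mu$ and any Borel set $A$ with $n\mu(A)\le a$, we have $E\,D(A)^6\le C(a+a^3)$, where $C$ depends only on $d$.*

**PROOF.** Condition on the sample, and let $x_1,\dots,x_r$, $r=N(A)$, be the observations in $A$. Put $S(u)=\sum_{i\le r}\varepsilon_i1_{Q_u}(x_i)$ and

$$H_j=\sup_{u_1,\dots,u_j}|S(u_1,\dots,u_j,1,\dots,1)|,\qquad 0\le j\le d.$$

Fix $j\ge1$ and number the $x_i$, together with their signs, in nondecreasing order of the $j$-th coordinate. Let $v_i$ be the function $u\mapsto1_{Q_u}(x_i)$ on the face $\{u_j=\dots=u_d=1\}$, and use the supremum norm. The points whose $j$-th coordinate is at most a given value form an initial segment of the list. Hence

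$$H_j\le\max_{k\le r}\Big\|\sum_{i\le k}\varepsilon_iv_i\Big\|,\qquad H_{j-1}=\Big\|\sum_{i\le r}\varepsilon_iv_i\Big\|.$$

Writing $E_\varepsilon$ for expectation over the signs, Fact 2 gives $E_\varepsilon H_j^6\le2E_\varepsilon H_{j-1}^6$. Since six indices can be paired in 15 ways,

$$E_\varepsilon H_d^6\le2^dE_\varepsilon(\varepsilon_1+\dots+\varepsilon_r)^6\le15\cdot2^d\,r^3 .$$

By Fact 1, $E\,D(A)^6\le15\cdot2^{d+6}E\,N(A)^3$. Finally $N(A)$ is binomial, so $E\,N(A)^3\le a+3a^2+a^3\le3(a+a^3)$. □

**LEMMA 2.** *Assume (1.3). For each integer $k\ge1$ there are a family $\mathcal A_k$ of at most $k^{d-1}$ boxes and a Borel set $B_k$, each of these sets having probability at most $C2^{-k}$, such that:*

*(i) if $0<F(t)\le2^{-k}$, then $Q_t\subset A$ for some $A\in\mathcal A_k$;*

*(ii) if $1-F(t)\le2^{-k}$, then $Q_t^c\subset B_k$.*

**PROOF.** Fix an integer $c\ge1$ with $2^{-c}\le m2^{-d}$, and let $r=\max(k-c,0)$. Let $\mathcal A_k$ consist of the boxes $\prod_j[0,2^{-i_j}]$ with nonnegative integers $i_j$ summing to $r$. There are at most $(r+1)^{d-1}\le k^{d-1}$ of them, each of probability at most $M2^{c-k}$.

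Given $t$ as in (i), choose integers $i_j\ge0$ with $2^{-i_j-1}<t_j\le2^{-i_j}$. Then $2^{-k}\ge F(t)\ge m\pi(t)\ge2^{-c-\sum_ji_j}$, so $\sum_ji_j\ge r$. Lowering the $i_j$ until their sum is $r$ produces a member of $\mathcal A_k$ containing $Q_t$.

For (ii), note that $1-F(t)\ge m(1-t_j)$ for every $j$. We may therefore take $B_k=\{x:\max_jx_j>1-2^{-k}/m\}$, which has probability at most $dM2^{-k}/m$. □

**PROOF OF THEOREM 1.** Until the last paragraph we use only (1.3). Let $n\ge3$ and put

$$\ell=(\log n)^{d-1},\qquad G=\min(F,1-F),\qquad W_n=\ell\,n\min_{i\le n}F(X_i).$$

Note that $\ell\ge\log n>1$, because $d\ge2$. We have

$$T_n=\sup_{G(t)>0}T(t),\qquad\text{where}\qquad T(t)=\frac{|Z(Q_t)|}{\big(\ell\,n\,G(t)(1-G(t))\big)^{\nu}} .$$

Write $a_k=n2^{-k}$, let $q$ be the smallest integer with $a_q\le\ell^{-2/3}$, and set $s=2^{-q}$. Then $s\le1/n$ and $1\le q\le C\log n$, so that $q^{d-1}\le C\ell$.

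We first show that $R_n=\sup_{G(t)>s}T(t)$ is negligible. If $G(t)>s$, then $2^{-k-1}<G(t)\le2^{-k}$ for some $1\le k<q$. By Lemma 2, some $A\in\mathcal A_k\cup\{B_k\}$ contains $Q_t$ or $Q_t^c$. Accordingly $Z(Q_t)$ equals $Z(A\cap Q_t)$ or $Z(A\cap Q_t)-Z(A)$, and in both cases $|Z(Q_t)|\le2D(A)$. Since $\ell a_k\ge1$ and $\frac12\le\nu\le1$, the denominator of $T(t)$ is at least $(\ell a_k/4)^\nu\ge(\ell a_k)^{1/2}/4$. Thus

$$R_n^6\le8^6\sum_{k=1}^{q-1}\ \sum_{A\in\mathcal A_k\cup\{B_k\}}\frac{D(A)^6}{(\ell a_k)^3}.$$

Each inner sum has at most $C\ell$ terms, and the $a_k$ form a geometric sequence with $a_{q-1}>\ell^{-2/3}$. So Lemma 1 gives

$$E\,R_n^6\le\frac{C}{\ell^2}\sum_{k=1}^{q-1}\big(a_k^{-2}+1\big)\le\frac{C(\ell^{4/3}+\log n)}{\ell^{2}}\to0 . \tag{2.1}$$

For the remaining $t$, let $\Omega_n$ be the event that no box of $\mathcal A_q$ contains two or more observations and that $B_q$ contains none. Then

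$$P(\Omega_n^c)\le\sum_{A\in\mathcal A_q}n^2\mu(A)^2+n\mu(B_q)\le C(\ell a_q^2+a_q)\le C\ell^{-1/3}\to0 . \tag{2.2}$$

Suppose that $\Omega_n$ occurs and $0<G(t)\le s$, so that $nG(t)\le1$. By Lemma 2 there are only two possibilities.

(a) The less probable of the sets $Q_t$ and $Q_t^c$ contains no observation. Then $|Z(Q_t)|=nG(t)$, and hence $(1-s)^\nu T(t)\le(nG(t))^{1-\nu}\ell^{-\nu}\le\ell^{-\nu}$.

(b) $G(t)=F(t)$ and $Q_t$ contains exactly one observation. Then $|Z(Q_t)|\le1$ and $\ell nG(t)\ge W_n$, and hence $(1-s)^\nu T(t)\le W_n^{-\nu}$.

For a lower bound, take for $t$ an observation at which $F$ is smallest. There $0<F(t)<1$ almost surely, $Z(Q_t)\ge1-W_n/\ell$, and the denominator of $T(t)$ is at most $W_n^\nu$. Altogether, almost surely on $\Omega_n$,

$$\Big(1-\frac{W_n}{\ell}\Big)W_n^{-\nu}\ \le\ T_n\ \le\ R_n+(1-s)^{-\nu}\big(\ell^{-\nu}+W_n^{-\nu}\big). \tag{2.3}$$

It remains to find the limit law of $W_n$. For uniform $\mu$, the variable $-\log F(X_1)$ is a sum of $d$ independent standard exponential variables. So $P(F(X_1)\le y)=V(y):=y\sum_{j=0}^{d-1}(\log(1/y))^j/j!$ for $0<y\le1$, and in particular

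$$P(F(X_1)\le y)\sim h(y):=\frac{y(\log(1/y))^{d-1}}{(d-1)!}\qquad(y\downarrow0). \tag{2.4}$$

For $x>0$ we have $nh(x/(n\ell))\to x/(d-1)!$. Therefore (2.4) implies

$$P(W_n>x)=\Big(1-P\big(F(X_1)\le x/(n\ell)\big)\Big)^n\to e^{-x/(d-1)!},$$

that is, $W_n\to_d(d-1)!\,Y$. In particular $W_n$ and $1/W_n$ are bounded in probability. Now (2.1)–(2.3) give $T_n-W_n^{-\nu}\to_P0$, and (1.2) follows. □

Uniformity entered only through (2.4), so Theorem 2 comes down to the following statement.

**PROPOSITION 1.** *Relation (2.4) holds whenever $f$ satisfies (1.3) and is continuous at the origin.*

**PROOF.** Let $\lambda$ denote Lebesgue measure on $[0,1]^d$. For fixed $\eta\in(0,1]$ and $b>0$, rescaling gives, as $y\downarrow0$,

$$\lambda\{t\in[0,\eta]^d:\pi(t)\le by\}=\eta^dV(by/\eta^d)\sim b\,h(y). \tag{2.5}$$

The right side does not involve $\eta$. Subtracting (2.5) from the same relation for $\eta=1$, and using $F\ge m\pi$, we find

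$$P\big(F(X_1)\le y,\ X_1\notin[0,\eta]^d\big)\le M\lambda\{t\notin[0,\eta]^d:\pi(t)\le y/m\}=o(h(y)).$$

Let $m_\eta$ and $M_\eta$ be the infimum and supremum of $f$ on $[0,\eta]^d$. On that cube $m_\eta\pi\le F\le M_\eta\pi$. Hence $P(F(X_1)\le y,\ X_1\in[0,\eta]^d)$ lies between

$$m_\eta\,\lambda\{t\in[0,\eta]^d:\pi(t)\le y/M_\eta\}\quad\text{and}\quad M_\eta\,\lambda\{t\in[0,\eta]^d:\pi(t)\le y/m_\eta\}.$$

By (2.5), every limit point of $P(F(X_1)\le y)/h(y)$ as $y\downarrow0$ belongs to $[m_\eta/M_\eta,\ M_\eta/m_\eta]$. As $\eta\downarrow0$, both endpoints tend to 1 by continuity of $f$ at the origin. □

**PROOF OF THEOREM 2.** Statements (2.1)–(2.3) were proved under (1.3), and Proposition 1 supplies (2.4). The passage from (2.1)–(2.4) to (1.2) is unchanged. □
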